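# Schoenberg Theorems for Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Xu and Zhang (2009) characterized semi-inner-product (s.i.p.) reproducing kernels by the existence of a feature map. We replace this existence statement by explicit necessary and sufficient conditions for the two classes of kernels in Schoenberg's theorems: radial kernels on Hilbert space and dot product kernels on its sphere. A nonconstant continuous radial kernel is an s.i.p. reproducing kernel if and only if its profile is bounded and holomorphic on a sector, has finite $p$-variation for some $p<\infty$, and has a strict positive peak at the origin. The associated space can be chosen invariant under all isometries of the input space. We determine the critical exponent $\theta$ for it to be isomorphic to a subquotient of a $\theta$-Hilbertian space. We also classify the radial and dot product reproducing kernels of arbitrary s.i.p. reproducing kernel Banach spaces.

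**Keywords:** reproducing kernel Banach spaces, semi-inner-products, radial kernels, dot product kernels, Schoenberg's theorem

## 1. Introduction

Many kernels in machine learning depend only on the distance or the inner product of two inputs, and the same formula is used in every dimension. Their natural domains are the real Hilbert space $\mathbb H:=\ell^2$ and its unit sphere $\mathbb S$. Schoenberg (1938, 1942) decided which of them belong to a reproducing kernel Hilbert space (RKHS). For continuous $F$ and $f$, the kernels $F(\|x-y\|^2)$ on $\mathbb H$ and $f(\langle x,y\rangle)$ on $\mathbb S$ are positive definite exactly when, respectively,

$$F(s)=\int_{[0,\infty)}e^{-rs}\,d\mu(r),\qquad f(t)=\sum_{n\ge0}a_nt^n, \tag{1}$$

with $\mu$ a finite nonnegative measure and $(a_n)$ a summable nonnegative sequence. This excludes $\exp(-\|x-y\|^\kappa)$ for $\kappa>2$. It also excludes the sigmoid kernel (Smola et al., 2001).

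Zhang et al. (2009) extended kernel methods to *reproducing kernel Banach spaces* (RKBS). These are reflexive spaces $\mathcal B$ such that $\mathcal B$ and its dual are spaces of functions with continuous point evaluations. A uniformly convex and uniformly Fréchet differentiable RKBS is called an *s.i.p. RKBS*, and it has a unique semi-inner-product $[\cdot,\cdot]_{\mathcal B}$. Its reproducing kernel $G$ is an *s.i.p. reproducing kernel* if, in addition, $h(x)=[h,G(x,\cdot)]_{\mathcal B}$ for all $h\in\mathcal B$ and all $x$. The representer theorems of that paper are proved for such kernels. Its Theorem 11 characterizes them as the functions

$$G(x,y)=[\Phi(x),\Phi(y)]_{\mathcal W}, \tag{2}$$

where $\mathcal W$ is uniformly convex and uniformly Fréchet differentiable and the feature map $\Phi$ satisfies two denseness conditions. Since both $\mathcal W$ and $\Phi$ are unknown, (2) does not tell us whether a given function qualifies. The authors closed by asking for a characterization of RKBS kernels by properties of the function.

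Later work supplied many constructions. They start from positive definite functions (Fasshauer et al., 2015), $\ell^1$ norms (Song et al., 2013), generalized Mercer expansions (Xu and Ye, 2019), or pairs of feature maps (Lin et al., 2022). Heeringa (2026) treats Bessel potential spaces, and indefinite kernels have also been studied in Kreĭn spaces (Ong et al., 2004). The closest results come from Banach space theory. Bounded factorization through a reflexive space is governed by the double limit property (see Krivine and Maurey, 1981; Megrelishvili, 2003). Pisier (2010) related factorization through $\theta$-Hilbertian spaces to complex interpolation of spaces of kernels. Hölder regularity of rotation invariant coefficients on a fixed sphere, under geometric assumptions on the Banach space, appears in de la Salle (2016), following work of V. Lafforgue. None of these results gives a counterpart of (1) for (2).

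We prove such a counterpart in Theorem 12. For a nonconstant continuous $F$, the kernel $F(\|x-y\|^2)$ is an s.i.p. reproducing kernel on $\mathbb H$ **if and only if**

1. $F$ extends to a bounded holomorphic function on a sector $|\arg s|<\alpha$;
2. $F$ has finite $p$-variation on $(0,\infty)$ for some $p<\infty$;
3. $|F(s)|<F(0)$ for $0<s\le\infty$.

The theorem gives the corresponding criterion on $\mathbb S$. It also shows that the angle and the variation exponent determine how close to a Hilbert space the RKBS can be, on the scale of $\theta$-Hilbertian spaces.

Section 2 introduces the classes of profiles, and Section 3 constructs feature maps for them. In Section 4 we turn these maps into semi-inner-product representations and prove the converse, using two theorems of Pisier (1975, 1982). Section 5 classifies the reproducing kernels of s.i.p. RKBS when the form (2) is not required. Section 6 applies the criteria to standard kernels, and Section 7 concludes. Two technical lemmas are proved in the appendix.

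## 2. Factorizations and Profiles

Apart from the input space $\mathbb H$, all Banach spaces are complex. We call a Banach space **uniform** if it is uniformly convex and uniformly Fréchet differentiable, or equivalently if it and its dual are uniformly convex. This property passes to **subquotients**, that is, to quotients of closed subspaces.

### 2.1 Factorizations

A **factorization** of $K:Z\times Z\to\mathbb C$ through $\mathcal W$ is a pair of maps $\Phi:Z\to\mathcal W$ and $\Psi:Z\to\mathcal W^*$ with
$$K(x,y)=(\Phi(x),\Psi(y))_{\mathcal W},$$
where the parentheses denote the duality. It is **bounded with constant** $M$ if $\sup\|\Phi\|\cdot\sup\|\Psi\|\le M$. It is **minimal** if $\Phi(Z)$ and $\Psi(Z)$ have dense linear spans. For $u$ in a uniform space, $u^*:=[\cdot,u]$ is the unique functional with $\|u^*\|=\|u\|$ and $u^*(u)=\|u\|^2$.

The following restates Theorems 2–4, 10 and 11 of Zhang et al. (2009).

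**Lemma 1** *A minimal factorization of $K$ through a reflexive space $\mathcal W$ makes $\{(u,\Psi(\cdot))_{\mathcal W}:u\in\mathcal W\}$ an RKBS isometric to $\mathcal W$, with reproducing kernel $K$. If $\mathcal W$ is uniform and $\Psi(x)=\Phi(x)^*$ for all $x$, then $K$ is its s.i.p. reproducing kernel. Conversely, the reproducing kernel of an RKBS $\mathcal B$ has the minimal factorization $\Phi(x)=K(x,\cdot)$, $\Psi(x)=K(\cdot,x)$ through $\mathcal B$. For an s.i.p. reproducing kernel, this factorization satisfies $\Psi(x)=\Phi(x)^*$.*

A factorization on a metric space is **invariant** if for each surjective isometry $\gamma$ there is a surjective linear isometry $U_\gamma$ of $\mathcal W$ with $\Phi(\gamma x)=U_\gamma\Phi(x)$ and $U_\gamma^*\Psi(\gamma x)=\Psi(x)$. Composition with $\gamma$ is then an isometry of the RKBS in Lemma 1.

**Lemma 2** *A factorization of $K\ne0$ through a reflexive space induces a minimal factorization through a subquotient. This operation preserves invariance and does not increase the norms of linear combinations of the $\Phi(x)$, or of the $\Psi(x)$.*

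**Proof** Let $\mathcal W_0:=\overline{\operatorname{span}}\,\Phi(Z)$, and let $N$ consist of the vectors in $\mathcal W_0$ annihilated by $\Psi(Z)$. Pass to $\mathcal W_0/N$. The induced functionals separate the points of this reflexive space, so their span is dense in its dual. The other assertions follow from the definitions. ■

We write $[E_0,E_1]_\theta$ for complex interpolation (Bergh and Löfström, 1976). For $0<\theta<1$, a space is **$\theta$-Hilbertian** if it equals $[E,H]_\theta$ for a compatible couple in which $H$ is a Hilbert space (Pisier, 1979). For example, $L^p$ is $(2/p)$-Hilbertian when $2<p<\infty$. We use the following standard facts.

- Interpolating two equivalent norms on a reflexive space gives an equivalent norm with $\|u\|_\theta\le\|u\|_0^{1-\theta}\|u\|_1^\theta$. Its dual is the interpolated dual norm, and common surjective isometries remain isometries.
- If one endpoint is uniformly convex, so is $[E_0,E_1]_\theta$ (Cwikel and Reisner, 1982). By duality, $\theta$-Hilbertian spaces are uniform.
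- Complex interpolation commutes isometrically with $\ell^2$-sums. Hence an $\ell^2$-sum of $\theta$-Hilbertian spaces is $\theta$-Hilbertian.
- An $\ell^2$-sum of spaces with a common modulus of uniform convexity is uniformly convex (Day, 1941).

### 2.2 Profiles

From now on $X$ is $\mathbb H$ or $\mathbb S$, and $X_d:=X\cap\mathbb R^d$. To treat both cases together, we use the involution $\tau(z):=(1-z)/(1+z)$ and set
$$s(x,y):=\|x-y\|^2\ \text{ on }\mathbb H,\qquad s(x,y):=\tau(\langle x,y\rangle)\in[0,\infty]\ \text{ on }\mathbb S .$$
A **profile** is a continuous complex function $F$ on $[0,\infty)$ in the first case, and on $[0,\infty]$ in the second. Its kernel is $K_F(x,y):=F(s(x,y))$. On $\mathbb S$ we have $K_F(x,y)=f(\langle x,y\rangle)$ with $f:=F\circ\tau$.

Put $\Sigma_\alpha:=\{z\ne0:|\arg z|<\alpha\}$. For $1\le p<\infty$, the $p$-variation of a function $g$ on an interval is
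$$V_p(g):=\sup_{t_0<\dots<t_N}\Big(\sum_{j=1}^N|g(t_j)-g(t_{j-1})|^p\Big)^{1/p}.$$
If it is finite, then $g$ has limits at both ends of the interval.

**Definition 3** *Let $F$ be a profile.*

*(i) $F$ is **sectorial** if its restriction to $(0,\infty)$ has finite $p$-variation for some $p<\infty$ and extends to a bounded holomorphic function on some $\Sigma_\alpha$.*

*(ii) $F$ is **peaked** if $F(0)>0$, if $|F(s)|<F(0)$ for $0<s<\infty$, and if one of the following holds: $F(\infty):=\lim_{s\to\infty}F(s)$ exists and $|F(\infty)|<F(0)$; or $X=\mathbb S$ and $f$ is even or odd.*

*(iii) For $0<\theta<1$, we write $F\in\mathcal S_\theta$ if $F$ extends to a bounded holomorphic function on $\Sigma_{\theta\pi/2}$ whose $(1/\theta)$-variations along the rays of that sector are uniformly bounded. The **index** of a sectorial profile is $\theta(F):=\sup\{\theta:F\in\mathcal S_\theta\}$.*

**Lemma 4** *Every sectorial profile belongs to some $\mathcal S_\theta$. Thus $0<\theta(F)\le1$.*

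**Proof** The function $g(z):=F(e^z)$ is holomorphic and bounded by some $M$ on a closed strip $|\operatorname{Im}z|\le\alpha$. Fix $u_0<\dots<u_N$. The vector $(g(u_j+z)-g(u_{j-1}+z))_j$ has $\ell^p$ norm at most $V_p(F)$ for real $z$, and $\ell^\infty$ norm at most $2M$ on the strip. By interpolation, its $\ell^{2p}$ norm is at most $\max\{V_p(F),2M\}$ for $|\operatorname{Im}z|\le\alpha/2$. So any $\theta\le\min\{\alpha/\pi,1/(2p)\}$ will do. ■

## 3. Construction of Feature Maps via Interpolation

Let $\mathcal A$ be the Banach space of profiles obtained by allowing a complex measure, or complex summable coefficients, in (1). Its norm is the total variation of $\mu$ when $X=\mathbb H$, and $\sum|a_n|$ when $X=\mathbb S$. We first factorize the elements of $\mathcal A$, and then expand a sectorial profile into a series of them. The first step is an instance of the interpolation principle studied by Pisier (2010).

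**Lemma 5** *Let $0\ne F\in\mathcal A$ and $0<\theta<1$. Then $K_F$ has an invariant factorization through a $\theta$-Hilbertian space, with $\Phi$ and $\Psi$ uniformly continuous and*
$$\|\Phi(x)\|^2,\ \|\Psi(x)\|^2\le2\|F\|_\infty^{1-\theta}\|F\|_{\mathcal A}^\theta,\qquad x\in X.$$

**Proof** Write $F=\sum_{l=0}^3i^lF_l$, where each $F_l$ has a nonnegative measure or nonnegative coefficients and $A:=\sum_lF_l(0)\le2\|F\|_{\mathcal A}$. Let $H$ be the orthogonal sum of the RKHS of the four kernels $K_{F_l}$. Define $a(x)\in H$ and $b(y)\in H^*$ by
$$a(x):=(K_{F_l}(x,\cdot))_l,\qquad b(y)(h):=\sum_li^lh_l(y).$$
This is an invariant factorization of $K_F$ with $\|a(x)\|=\|b(x)\|=\sqrt A$. Both maps are uniformly continuous, because
$$\|a(x)-a(y)\|^2=\|b(x)-b(y)\|^2=2\sum_l\big(F_l(0)-F_l(s(x,y))\big).$$

Let $E$ be $H$ with the equivalent invariant norm
$$\|h\|_E:=\max\Big\{\|h\|_H,\ \frac{\sqrt A}{\|F\|_\infty}\sup_y|b(y)(h)|\Big\}.$$
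Then $\|a(x)\|_E\le\sqrt A$ and $\|b(y)\|_{E^*}\le\|F\|_\infty/\sqrt A$. In $[E,H]_\theta$ the factorization therefore has constant $\|F\|_\infty^{1-\theta}A^\theta$. Multiplying $a$ and $b$ by reciprocal constants gives the result. ■

**Lemma 6** *Let $\lambda=|\lambda|e^{i\sigma}\neq0$ with $|\sigma|<\pi/2$. The profile $R_\lambda(s):=(1+\lambda s)^{-1}$ belongs to $\mathcal A$, depends continuously on $\lambda$ in that space, and satisfies $\|R_\lambda\|_{\mathcal A}\le1+1/\cos\sigma$.*

**Proof** On $\mathbb H$ the representing measure is $\lambda^{-1}e^{-r/\lambda}dr$, whose total variation is $1/\cos\sigma$. On $\mathbb S$, with $\rho:=(\lambda-1)/(\lambda+1)$, we have
$$R_\lambda(\tau(t))=\frac1{1+\lambda}\Big(1+(1+\rho)\sum_{n\ge1}\rho^{n-1}t^n\Big).$$
The bound follows from $|1+\rho|=2|\lambda|/|1+\lambda|$ and $1-|\rho|\ge2\operatorname{Re}\lambda/|1+\lambda|^2$. Continuity follows from the two formulas. ■

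The next lemma is the main estimate. The splitting of a function of finite $p$-variation into step functions follows Coifman et al. (1988).

**Lemma 7** *Let $F\in\mathcal S_\eta$ and $0<\theta<\eta$. Then $F$ is the sum of a uniformly convergent series of profiles $F_k\in\mathcal A$ with*
$$\sum_k\|F_k\|_\infty^{1-\theta}\|F_k\|_{\mathcal A}^\theta<\infty. \tag{3}$$

**Proof** Put $p:=1/\eta$. Choose $0<\alpha<\eta\pi/2$ and $0<\sigma_0<\pi/2$ such that $\theta(\pi-\sigma_0)<\alpha$. Let $g(z):=F(e^z)$ and $g_\pm(u):=g(u\mp i\alpha)$ for real $u$. Constants $C$ below do not depend on $j$ or $m$.

We first decompose by amplitude. Approximate $g_\pm$ by a step function that starts with the value $g_\pm(-\infty)$ and is reset to the current value whenever $g_\pm$ has moved by $2^{-j}$. The error is at most $2^{-j}$, and there are at most $V_p(g_\pm)^p2^{jp}$ jumps. Taking differences of consecutive approximations gives $g_\pm=\sum_{j\ge0}h_j^\pm$, where
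$$\|h_j^\pm\|_\infty\le C2^{-j},\qquad h_j^\pm=c+\sum_lc_l\mathbf 1_{(-\infty,u_l)},\qquad |c|+\sum_l|c_l|\le C2^{j(p-1)}. \tag{4}$$

We next decompose by frequency, with the convention $\hat k(\xi):=\int k(u)e^{-iu\xi}du$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\chi(\xi-m)=1$, and define $w_m$ by $\hat w_m(\xi)=\chi(\xi-m)$. Each $w_m$ is entire and decreases rapidly in horizontal strips. Use the upper signs for $m\ge0$ and the lower signs for $m<0$, and put $k_m(u):=w_m(u\pm i\alpha)$. Then $\hat k_m(\xi)=\chi(\xi-m)e^{\mp\alpha\xi}$, and a shift of contour gives $w_m*g=k_m*g_\pm$. The elementary inequality
$$\|k\|_{L^1}\le C\big(\|\hat k\|_{L^2}+\|(\hat k)'\|_{L^2}\big) \tag{5}$$
yields $\|k_m\|_{L^1}\le Ce^{-\alpha|m|}$. Hence $g_{m,j}:=k_m*h_j^\pm$ satisfies
$$\|g_{m,j}\|_\infty\le Ce^{-\alpha|m|}2^{-j}. \tag{6}$$
The series $\sum_{m,j}g_{m,j}=\sum_mw_m*g$ converges uniformly. Its sum has the same distributional Fourier transform as $g$, and so equals $g$.

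It remains to estimate the $\mathcal A$ norms. Put $\sigma:=\mp\sigma_0$ and $L_\sigma(u):=(1+e^{u+i\sigma})^{-1}$. The function $-L_0'$ is the logistic density, with Fourier transform $\pi\xi/\sinh\pi\xi$. Thus $-L_\sigma'$ has Fourier transform $e^{-\sigma\xi}\pi\xi/\sinh\pi\xi$. It follows that $k_m=\rho_m*(-L_\sigma')$, where
$$\hat\rho_m(\xi):=\chi(\xi-m)\,e^{\mp(\alpha+\sigma_0)\xi}\,\frac{\sinh\pi\xi}{\pi\xi}.$$
By (5), $\|\rho_m\|_{L^1}\le Ce^{(\pi-\sigma_0-\alpha)|m|}$. Also $k_m*\mathbf 1_{(-\infty,0)}=\rho_m*L_\sigma$ and $\int k_m=\int\rho_m$. With the notation of (4),
$$F_{m,j}(s):=g_{m,j}(\log s)=c\int\rho_m+\sum_lc_l\int\rho_m(v)\,R_{\exp(i\sigma-u_l-v)}(s)\,dv .$$
By Lemma 6, these integrals converge in $\mathcal A$ and
$$\|F_{m,j}\|_{\mathcal A}\le Ce^{(\pi-\sigma_0-\alpha)|m|}2^{j(p-1)}.$$
Together with (6), this gives
$$\|F_{m,j}\|_\infty^{1-\theta}\|F_{m,j}\|_{\mathcal A}^\theta\le Ce^{-(\alpha-\theta(\pi-\sigma_0))|m|}\,2^{-j(1-\theta p)},$$
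which is summable in $m$ and $j$. The identity $F=\sum F_{m,j}$ extends from $(0,\infty)$ to the endpoints by continuity. ■

**Proposition 8** *Let $F$ be sectorial and $0<\theta<\theta(F)$. Then $K_F$ has a bounded invariant factorization through a $\theta$-Hilbertian space, with $\Phi$ and $\Psi$ uniformly continuous.*

**Proof** Choose $\eta>\theta$ with $F\in\mathcal S_\eta$. Apply Lemma 5 to each nonzero term of the series in Lemma 7, and form the $\ell^2$-sum of the factorizations. By (3), both series of feature maps converge uniformly on $X$. ■

## 4. S.i.p. Reproducing Kernels

### 4.1 Prescribing the Duality Mapping

To pass from Proposition 8 to (2), we need a norm for which $\Psi(x)$ is the dual element of $\Phi(x)$. This amounts to prescribing tangent hyperplanes to a convex body, a problem treated for smooth bodies by Azagra and Mudarra (2019). The version below gives uniform convexity and uniform smoothness together.

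**Lemma 9** *Let $(\Phi,\Psi)$ be a bounded factorization of $K$ on a set $Z$ through a uniform space $\mathcal W$, with $K(x,x)=1$ for all $x$. Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that, for all $x,y\in Z$ and $|\lambda|=1$,*
$$\operatorname{Re}\big(\lambda K(x,y)\big)>1-\delta\ \Longrightarrow\ \|\lambda\Phi(x)-\Phi(y)\|\le\varepsilon\ \text{ and }\ \|\bar\lambda\Psi(x)-\Psi(y)\|\le\varepsilon. \tag{7}$$
*Then $\mathcal W$ has an equivalent uniform norm for which $\Psi(x)=\Phi(x)^*$ for all $x$. An invariant factorization remains invariant.*

**Proof** Let $P:=\{(\lambda\Phi(x),\bar\lambda\Psi(x)):x\in Z,\ |\lambda|=1\}$, and let $C$ bound the norms of all components. By (7), there are $\delta_k\in(0,1]$ such that, for $(a,b),(a',b')\in P$,
$$\operatorname{Re}b(a')>1-\delta_k\ \Longrightarrow\ \|a-a'\|\le1/k\ \text{ and }\ \|b-b'\|\le1/k. \tag{8}$$
We have $b(a)=1$. Moreover $\operatorname{Re}b(a')\le1$, since $\operatorname{Re}b(a')\ge1$ forces $a'=a$. Define
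$$\varphi(r):=\frac1{4C^2}\sum_{k\ge1}2^{-k}\delta_k\,(r-1/k)_+^2,\qquad r\ge0 .$$
This function is continuous, strictly increasing, strictly convex and unbounded, and $\varphi(C)\le1/4$. By (8),
$$\varphi(\|a-a'\|)\le1-\operatorname{Re}b(a'). \tag{9}$$

Now set
$$h(u):=\sup_{(a,b)\in P}\big(\operatorname{Re}b(u)+\varphi(\|u-a\|)\big),\qquad D:=\{u:h(u)\le1\}.$$
The function $h$ is convex and Lipschitz on bounded sets. It satisfies $h(\lambda u)=h(u)$ for $|\lambda|=1$, as well as $h(0)\le1/4$ and $h(u)\ge\varphi((\|u\|-C)_+)$. So $D$ is the unit ball of an equivalent norm $|\cdot|_0$. From (9) and the inequality $\operatorname{Re}b\le h$ we obtain
$$|a|_0\le1,\qquad|b|_0^*\le1,\qquad(a,b)\in P. \tag{10}$$

We claim that $|\cdot|_0$ is uniformly convex. Given $R,\varepsilon>0$, there is $\eta>0$ such that
$$\varphi\Big(\Big\|\frac{u+v}2\Big\|\Big)\le\frac{\varphi(\|u\|)+\varphi(\|v\|)}2-\eta$$
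whenever $\|u\|,\|v\|\le R$ and $\|u-v\|\ge\varepsilon$. Otherwise we could take a sequence of counterexamples along which $\|u\|$, $\|v\|$ and $\|(u+v)/2\|$ converge. Strict convexity and monotonicity of $\varphi$ would make the three limits equal, contradicting the uniform convexity of $\mathcal W$.

Apply this inequality to $u-a$ and $v-a$, where $u,v\in D$ and $\|u-v\|\ge\varepsilon$. It gives $h((u+v)/2)\le1-\eta$. Since $h$ is Lipschitz on bounded sets, $(1+\eta')(u+v)/2\in D$ for some $\eta'>0$ independent of $u$ and $v$. This proves the claim.

Condition (8) is symmetric in $\mathcal W$ and $\mathcal W^*$. The same construction on $\mathcal W^*$ thus gives an equivalent norm $|\cdot|_1$ on $\mathcal W$ that satisfies (10) and has a uniformly convex dual norm. Interpolate $|\cdot|_0$ and $|\cdot|_1$ with parameter $1/2$. The resulting norm is uniform by the theorem of Cwikel and Reisner, and it satisfies (10). Since $b(a)=1$, both $a$ and $b$ have norm one, and $b=a^*$. Every step respects the isometries $U_\gamma$. ■

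### 4.2 Necessary Conditions

Give $\Omega_n:=\{-1,1\}^n$ the uniform probability. For $t\in\mathbb C$, let $T_t$ be the operator that multiplies each Walsh function of degree $k$ by $t^k$. For $t\in[-1,1]$ we have $T_ta(\omega)=\mathbb E\,a(\omega')$, where the coordinates of $\omega'$ independently agree with those of $\omega$ with probability $(1+t)/2$. For these $t$, the operator $T_t$ is a contraction on $L^2(\Omega_n;E)$ for every Banach space $E$.

The two parts of the following result are due to Pisier (1982) and Pisier (1975), respectively. For related uses of the first part on the cube, see Eskenazis and Ivanisvili (2020).

**Lemma 10** *For each uniformly convex Banach space $\mathcal W$, there are $\alpha_0\in(0,\pi/2)$, $q\in[2,\infty)$ and $C<\infty$ such that:*

*(i) $\|T_{e^{-z}}\|\le C$ on $L^2(\Omega_n;\mathcal W)$ for all $n$ and all $z\in\Sigma_{\alpha_0}$;*

*(ii) every $\mathcal W$-valued martingale $(M_j)$ satisfies $\sum_j\|M_j-M_{j-1}\|_{L^q}^q\le C^q\sup_j\|M_j\|_{L^q}^q$.*

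**Proposition 11** *Let $F$ be a profile. Suppose that for every $d$ the restriction of $K_F$ to $X_d\times X_d$ has a factorization through $\mathcal W$ with a constant $M$ independent of $d$.*

*(i) If $\mathcal W$ is uniformly convex, then $F$ is sectorial.*

*(ii) If $\mathcal W$ is $\theta$-Hilbertian, then $F\in\mathcal S_\eta$ for every $0<\eta<\theta$.*

**Proof** We repeatedly use the following consequence of Vitali's theorem. If uniformly bounded holomorphic functions on a sector converge on $(0,\infty)$, then they converge throughout the sector to a holomorphic function. Common bounds on their variations along rays pass to the limit.

Suppose first that $X=\mathbb S$. Using the factorization on $X_n$, put $a(\omega):=\Phi(\omega/\sqrt n)$ and $b(\omega):=\Psi(\omega/\sqrt n)$. Define the polynomial
$$f_n(t):=\mathbb E\,(T_ta(\omega),b(\omega))_{\mathcal W}.$$
For $t\in[-1,1]$, the law of large numbers gives
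$$f_n(t)=\mathbb E f(\langle\omega',\omega\rangle/n)\longrightarrow f(t). \tag{11}$$

(i) The set $\Lambda:=\{e^{-z}:z\in\Sigma_{\alpha_0}\}\cup\{0\}$ is a neighborhood of $[0,1)$; in particular, it contains the disc $|t|<e^{-\pi\cot\alpha_0}$. We have $-\log\tau(s)=2s+O(s^2)$ near zero, and $\tau(1/s)=-\tau(s)$. These facts, and compactness for intermediate values of $|s|$, show that $\tau(\Sigma_\alpha)\subseteq\Lambda\cup(-\Lambda)$ for some $\alpha>0$ depending only on $\alpha_0$. Since $T_{-t}a(\omega)=T_ta(-\omega)$, Lemma 10(i) gives $|f_n\circ\tau|\le CM$ on $\Sigma_\alpha$. By (11), $F$ has a holomorphic extension with the same bound.

Let $\mathbb E_k$ be conditional expectation on the first $k$ coordinates. For $t\in[0,1]$ and $k=\lfloor tn\rfloor$,
$$\mathbb E\,(\mathbb E_ka,b)_{\mathcal W}=\mathbb E f\Big(\frac{k+\omega_{k+1}+\dots+\omega_n}n\Big)\longrightarrow f(t).$$
Given $0\le t_0<\dots<t_N\le1$, apply Lemma 10(ii) to the martingale $\mathbb E_{\lfloor t_jn\rfloor}a$ and let $n\to\infty$. This bounds the $q$-variation of $f$ on $[0,1]$ by $CM$. Replacing $a(\omega)$ by $a(-\omega)$ treats $[-1,0]$. Thus $V_q(F)\le2CM$.

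(ii) Write $\mathcal W=[E,H]_\theta$ and fix $|\beta|<\pi/2$. For $0<r\le1$ we have $|\tau(re^{i\beta})|\le1-\frac r2\cos\beta$ and $|\tau'(re^{i\beta})|\le2$. Using $\tau(1/z)=-\tau(z)$ for the rest of the ray, we get for every $k\geq1$
$$V_1\big(r\mapsto\tau(re^{i\beta})^k\big)\le2\int_0^12k\Big(1-\frac r2\cos\beta\Big)^{k-1}dr\le\frac8{\cos\beta}. \tag{12}$$

Take $0<s_0<\dots<s_N$ and scalars $c_j$ with $\sum|c_j|^{1/(1-\theta)}\le1$. On the strip $0\le\operatorname{Re}z\le1$, put $t_j(z):=\tau(e^{i\beta z}s_j)$ and
$$S_z:=\sum_{j:\,c_j\ne0}\frac{c_j}{|c_j|}\,|c_j|^{\frac{1-z}{1-\theta}}\big(T_{t_j(z)}-T_{t_{j-1}(z)}\big).$$
This is a finite scalar matrix whose entries are bounded and holomorphic on the strip. When $\operatorname{Re}z=0$, all $t_j(z)$ lie in $[-1,1]$, so $\|S_z\|\le2$ on $L^2(\Omega_n;E)$. When $\operatorname{Re}z=1$, orthogonality of the Walsh functions and (12) give $\|S_z\|\le8/\cos\beta$ on $L^2(\Omega_n;H)$. Stein interpolation yields $\|S_\theta\|\le8/\cos\beta$ on $L^2(\Omega_n;\mathcal W)$.

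Pair $S_\theta a$ with $b$ and take the supremum over the $c_j$ and $s_j$. This shows that the $(1/\theta)$-variation of $f_n\circ\tau$ on the ray of argument $\theta\beta$ is at most $8M/\cos\beta$. As $|f_n(1)|\le M$, the function is bounded on this ray by $M+8M/\cos\beta$. Both bounds are uniform for $|\beta|<\eta\pi/(2\theta)$. Hence $F\in\mathcal S_\eta$ by (11).

Finally, let $X=\mathbb H$. The restriction of $K_F$ to the sphere of radius $R$ has the spherical profile $F(4R^2s/(1+s))$. The angles, exponents and bounds obtained above do not depend on $R$, and they are unchanged by dilations of $s$. They therefore hold for
$$s\mapsto F\Big(\frac{s}{1+s/(4R^2)}\Big).$$
Letting $R\to\infty$ proves both assertions. ■

### 4.3 The Characterization

We can now prove the main result.

**Theorem 12** *Let $X$ be $\mathbb H$ or $\mathbb S$, and let $F$ be a nonconstant profile. The following are equivalent.*

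*(a) $K_F$ is an s.i.p. reproducing kernel on $X$.*

*(b) There are s.i.p. Banach spaces $\mathcal W_d$ with a common modulus of uniform convexity, and maps $\Phi_d:X_d\to\mathcal W_d$, such that $K_F(x,y)=[\Phi_d(x),\Phi_d(y)]_{\mathcal W_d}$ for all $d$ and all $x,y\in X_d$.*

*(c) $F$ is sectorial and peaked.*

*Suppose these conditions hold. For $0<\theta<\theta(F)$, the s.i.p. RKBS in (a) can be chosen isomorphic to a subquotient of a $\theta$-Hilbertian space, and such that every surjective isometry of $X$ acts on it isometrically by composition. For $\theta(F)<\theta<1$, no space with s.i.p. reproducing kernel $K_F$ is isomorphic to such a subquotient.*

**Proof** By Lemma 1 and restriction, (a) implies (b).

Assume (b). Then $\|\Phi_d(x)\|^2=F(0)$ and $|F|\le F(0)$. As $F$ is nonconstant, $F(0)>0$, and we normalize it to be $1$. The $\ell^2$-sum of the $\mathcal W_d$ is uniformly convex, so $F$ is sectorial by Proposition 11(i). In particular, $F(\infty)$ exists.

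To see that $F$ is peaked, write $\Phi:=\Phi_3$. This map is nonconstant, since $s$ takes all its values on $X_3\times X_3$. For $|c|=1$,
$$\|\bar c\,\Phi(x)+\Phi(z)\|\ge|\bar cK_F(x,z)+1|. \tag{13}$$
Suppose that $c=F(s_0)$ has modulus one for some $0<s_0\le\infty$. There are three cases.

- If $s_0<\infty$, then (13) and strict convexity give $\Phi(x)=c\Phi(z)$ whenever $s(x,z)=s_0$. Any two sufficiently close points of $X_3$ have a common such $z$. Hence $\Phi$ is constant on the connected set $X_3$, a contradiction.
- If $s_0=\infty$ and $X=\mathbb H$, then (13) and uniform convexity give $\Phi(x)=\lim_{\|z\|\to\infty}c\Phi(z)$ for every $x$. Again $\Phi$ would be constant.
- If $s_0=\infty$ and $X=\mathbb S$, then $\Phi(-x)=c\Phi(x)$ for all $x$. So $c^2=1$ and $f(-t)=cf(t)$.

This proves (c).

Assume (c), normalize $F(0)=1$, and choose any $0<\theta<\theta(F)$, as Lemma 4 permits. Apply Lemma 2 to the factorization in Proposition 8. We obtain a minimal, bounded, invariant and uniformly continuous factorization through a subquotient of a $\theta$-Hilbertian space.

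We verify (7). Suppose that $|\lambda_n|=1$ and $\operatorname{Re}(\lambda_nK_F(x_n,y_n))\to1$. It suffices to show that both distances in (7) tend to zero along a subsequence. We may assume that $\lambda_n\to\lambda$ and $s(x_n,y_n)\to s_*\in[0,\infty]$, so that $\lambda F(s_*)=1$. Since $F$ is peaked, there are two possibilities.

- We have $s_*=0$ and $\lambda=1$. Then $\|x_n-y_n\|\to0$, and the conclusion follows from uniform continuity and boundedness.
- We have $X=\mathbb S$, $s_*=\infty$, $\lambda=\pm1$ and $f(-t)=\lambda f(t)$. Minimality gives $\Phi(-x)=\lambda\Phi(x)$ and $\Psi(-x)=\lambda\Psi(x)$. Since $\|x_n+y_n\|\to0$, the conclusion follows in the same way.

Lemmas 9 and 1 now give (a), with a space having the two additional properties.

For the last assertion, suppose that a space with s.i.p. reproducing kernel $K_F$ is isomorphic to a subquotient of a $\theta$-Hilbertian space $\mathcal W$. Its factorization in Lemma 1 is bounded, since $\|\Phi(x)\|^2=\|\Psi(x)\|^2=F(0)$. Lift the vectors from the quotient with bounded norms, and extend the functionals by the Hahn–Banach theorem. This gives a bounded factorization through $\mathcal W$. By Proposition 11(ii), $\theta\le\theta(F)$. ■

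The construction also yields kernels on arbitrary input spaces. If $F$ satisfies (c) and $\iota:Z\to X$ is any map on a nonempty set, then $K_F(\iota(x),\iota(y))$ is an s.i.p. reproducing kernel on $Z$. Indeed, (7) survives composition with $\iota$ and a further application of Lemma 2, after which Lemma 9 applies.

## 5. Reproducing Kernels of S.i.p. RKBS

The reproducing kernel of an s.i.p. RKBS need not have the form (2), and its feature maps may be unbounded. This section classifies the larger family. For comparison, we first note that reflexivity alone imposes no restriction. In substance this is known from the work on the double limit property cited in the introduction.

**Proposition 13** *For every nonzero profile $F$, the function $K_F$ is the reproducing kernel of an RKBS on $X$.*

**Proof** Suppose first that $F$ is continuous on $[0,\infty]$. By the Stone–Weierstrass theorem, $F=\sum F_k$ with $0\neq F_k\in\mathcal A$ and $\sum\|F_k\|_\infty<\infty$. Apply Lemma 5 to $F_k$ with $\theta_k$ so small that its bound is at most $4\|F_k\|_\infty$. The $\ell^2$-sum is a bounded factorization through a reflexive space.

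For a general profile on $\mathbb H$, partition $\mathbb H$ into bounded shells. On each product of two shells, $K_F$ agrees with the kernel of a compactly supported profile. Lemma 15 in the appendix then gives a factorization through a reflexive space. In both cases, Lemmas 2 and 1 finish the proof. ■

**Theorem 14** *Each of the following kernels, assumed continuous and nonzero, is the reproducing kernel of some s.i.p. RKBS if and only if the stated condition holds.*

*(a) $K_F$ on $\mathbb S$: the profile $F$ is sectorial.*

*(b) $K_F$ on $\mathbb H$: the profile $F$ is real analytic on $(0,\infty)$, and for some $\alpha,r>0$ and $p<\infty$ it has finite $p$-variation on $[0,r]$ and a bounded holomorphic extension to $\{s\in\Sigma_\alpha:|s|<r\}$.*

*(c) $f(\langle x,y\rangle)$ on $\mathbb H$, where $f:\mathbb R\to\mathbb C$: the function $f$ is real analytic.*

**Proof** We begin with necessity. Let $(\Phi,\Psi)$ be a minimal factorization of the kernel $K$ through a uniform space. By minimality,
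$$\|\Phi(x)\|=\sup\Big\{\Big|\sum_jc_jK(x,y_j)\Big|:\Big\|\sum_jc_j\Psi(y_j)\Big\|\le1\Big\},$$
where the sums are finite. Thus $\|\Phi\|$ is lower semicontinuous, and likewise $\|\Psi\|$. By Baire's theorem, both maps are locally bounded on a dense open set $U\subseteq X$. For any homeomorphism $J$ of $X$, or of $\mathbb H\setminus\{0\}$ when $X=\mathbb H$, we can therefore choose $x_0\in U$ with $y_0:=Jx_0\in U$.

Below, $u$ and $v$ range over the unit sphere of $\{x_0,y_0\}^\perp$, which is a copy of $\mathbb S$, and $\varepsilon>0$ is small. In each case we obtain a kernel $k(\langle u,v\rangle)$ with a bounded factorization, so $k\circ\tau$ is sectorial by Proposition 11(i). The set $\tau(\Sigma_\alpha)$ is a lens with vertices $\pm1$. Hence sectoriality means that $k$ is real analytic on $(-1,1)$, has finite $p$-variation for some $p$, and is bounded and holomorphic on a truncated sector at each endpoint.

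For (a), fix $t_0\in[-1,1]$. Write $\mathbb H$ as an orthogonal sum of planes, and let $J$ rotate each through the angle $\arccos t_0$. Then
$$\big\langle\sqrt{1-\varepsilon^2}\,x_0+\varepsilon u,\ \sqrt{1-\varepsilon^2}\,y_0+\varepsilon v\big\rangle=(1-\varepsilon^2)t_0+\varepsilon^2\langle u,v\rangle .$$
These values fill a neighborhood of $t_0$ in $[-1,1]$. So $f$ has the three properties locally, and by compactness $F$ is sectorial.

For (b), first take $J$ to be the identity. The squared distance between $x_0+\varepsilon u$ and $x_0+\varepsilon v$ is $2\varepsilon^2(1-\langle u,v\rangle)$, which gives the conditions at zero. For $s_0>0$, let $J$ be a translation of length $\sqrt{s_0}$. Choose $y_\varepsilon$ on the segment from $x_0$ to $y_0$ with $\|x_0-y_\varepsilon\|^2=s_0-2\varepsilon^2$. The squared distance between $x_0+\varepsilon u$ and $y_\varepsilon+\varepsilon v$ is $s_0-2\varepsilon^2\langle u,v\rangle$. Hence $F$ is analytic at $s_0$.

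For (c), take $Jx:=t_0x/\|x\|^2$ if $t_0\ne0$, and the rotation through $\pi/2$ if $t_0=0$. Then $\langle x_0+\varepsilon u,y_0+\varepsilon v\rangle=t_0+\varepsilon^2\langle u,v\rangle$, so $f$ is analytic at $t_0$.

For sufficiency, Lemmas 1 and 2 show that any factorization through a uniform space is enough. Proposition 8 provides one in case (a), and Lemma 16 in the appendix provides one in case (c).

In case (b), assume $\alpha<\pi/2$ and apply Cauchy's formula on $\{s\in\Sigma_{\alpha/2}:|s|<r/2\}$. The vertex causes no difficulty because $F$ is bounded. Let $F_1$ be the contribution of the two radii. It is holomorphic off these radii, including at infinity. Inside the contour, $F_2:=F-F_1$ is the contribution of the arc, so it extends holomorphically to $|s|<r/2$. Thus $F_2$ is real analytic on a neighborhood of $[0,\infty)$.

The profile $F_1$ is sectorial. Near zero this follows from $F_1=F-F_2$. On the rest of $\Sigma_{\alpha/4}$ it follows from holomorphy up to infinity. The $\ell^2$-sum of the factorizations of $K_{F_1}$ and $K_{F_2}$, given by Proposition 8 and Lemma 16, completes the proof. ■

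## 6. Applications to Standard Kernels

**Powered exponential kernels.** Let $\kappa>0$ and $F(s)=\exp(-s^{\kappa/2})$ on $\mathbb H$. This profile is peaked. On a ray of argument $\beta$ with $|\beta|<\min\{\pi/2,\pi/\kappa\}$, its variation is $1/\cos(\kappa\beta/2)$. For $\kappa>2$ it is unbounded on every sector wider than $\Sigma_{\pi/\kappa}$. Hence $\exp(-\|x-y\|^\kappa)$ is an s.i.p. reproducing kernel for **every** $\kappa>0$, with index
$$\theta(F)=\min\{1,2/\kappa\}.$$

**Sigmoid kernels.** Let $f(t)=\tanh(at+b)$ with $a>0$ and $b\in\mathbb R$. It is holomorphic near $[-1,1]$, so its profile is sectorial. The profile is peaked exactly when $b\ge0$, the function $f$ being odd when $b=0$. Thus the sigmoid kernel is an s.i.p. reproducing kernel on $\mathbb S$ if and only if $b\ge0$. By Theorem 14(c), it is the reproducing kernel of an s.i.p. RKBS on $\mathbb H$ for every $b$.

The representer theorems of Zhang et al. (2009, Theorems 19 and 23), for minimal norm interpolation and regularization networks, therefore apply to all powered exponential kernels. They also apply to the spherical sigmoid kernels with $b\ge0$.

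**Compactly supported and rectified kernels.** A nonzero compactly supported profile on $\mathbb H$ is not real analytic on $(0,\infty)$. Nor is $f(t)=\max\{t,0\}$ analytic on $(-1,1)$. By Proposition 13 and Theorem 14, the corresponding kernels reproduce an RKBS but no s.i.p. RKBS. By Theorem 12(b), their representations of the form (2) in finite dimensions cannot have a common modulus of uniform convexity.

**The variation condition is needed.** Put
$$F(s):=\frac{\cos\log(1+s)}{\log\big(e+\log(1+s)\big)}.$$
This profile is peaked, and it is bounded and holomorphic on the whole right half-plane. At $s=e^{k\pi}-1$ it equals $(-1)^k/\log(e+k\pi)$, so $V_p(F)=\infty$ for every $p$. On $\mathbb H$, its kernel is the reproducing kernel of an s.i.p. RKBS but is not an s.i.p. reproducing kernel. On $\mathbb S$, it reproduces no s.i.p. RKBS at all.

## 7. Conclusion

For continuous radial kernels on Hilbert space and dot product kernels on its sphere, each of the three notions of reproducing kernel considered here is now characterized by properties of a function of one variable. Reflexivity imposes no condition. Uniform convexity and smoothness impose analyticity and a variation condition. A semi-inner-product representation holds exactly for the sectorial peaked profiles and the nonnegative constants.

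The necessary conditions use the absence of a bound on the dimension. They do not classify kernels on one fixed $\mathbb R^d$ or on an arbitrary set. We have also not decided when the critical value $\theta=\theta(F)$ is attained. Finally, our norms are defined through interpolation, and computable versions would be needed to implement the learning schemes.

## Appendix A.

We prove the two lemmas used in Section 5. Factorizations on a product of two different sets are defined as in Section 2.1.

**Lemma 15** *Let $(Z_j)_{j\ge1}$ be a partition of $Z$. If the restriction of $K$ to each $Z_j\times Z_k$ has a bounded factorization through $\mathcal W_{jk}$, then $K$ has a factorization through the $\ell^2$-sum of these spaces.*

**Proof** Rescale the factorizations so that $\sup\|\Phi_{jk}\|\le2^{-k}$ when $j\le k$, and $\sup\|\Psi_{jk}\|\le2^{-j}$ when $j>k$. Extend $\Phi_{jk}$ by zero outside $Z_j$, and $\Psi_{jk}$ by zero outside $Z_k$. For fixed $x$ and $y$, the families $(\Phi_{jk}(x))_{j,k}$ and $(\Psi_{jk}(y))_{j,k}$ are square summable. Their pairing reduces to the single term $K(x,y)$. ■

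**Lemma 16** *Let $q(x,y)$ be $\|x-y\|^2$ or $\langle x,y\rangle$ on $\mathbb H$, and let $g$ be real analytic on a neighborhood of the range of $q$. Then $g\circ q$ has a factorization, possibly unbounded, through a Hilbert space.*

**Proof** For $m\in\mathbb N$, let $I_m$ be the compact interval of values $q(x,y)$ with $\|x\|,\|y\|\le m$. Choose $C_m\ge1$ such that $|g^{(n)}|/n!\le C_m^{n+1}$ on $I_m$ for all $n$, and such that the Taylor series at each point of $I_m$ represents $g$ within distance $1/(2C_m)$. By separability, the shell $m-1\le\|x\|<m$ has a countable partition into sets of diameter at most $1/(20mC_m)$.

Consider two of the resulting sets $Z'$ and $Z''$. By symmetry, assume that $Z''$ lies in the $m$th shell and $Z'$ in the same or an earlier one. Fix $c\in Z''$. For $x\in Z'$ and $y=c+v\in Z''$,
$$q(x,y)=q(x,c)+\langle a(x),b(y)\rangle,\qquad b(y):=(\|v\|^2,v)\in\mathbb R\oplus\mathbb H,$$
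where $a(x):=(1,2(c-x))$ in the first case and $a(x):=(0,x)$ in the second. We have $\|a(x)\|\le5m$ and $\|b(y)\|\le1/(10mC_m)$. Therefore
$$g(q(x,y))=\sum_{n\ge0}\frac{g^{(n)}(q(x,c))}{n!}\,\big\langle a(x)^{\otimes n},b(y)^{\otimes n}\big\rangle .$$
After complexification, the $n$th term factorizes through a Hilbert space with constant $C_m2^{-n}$. Balancing the two factors in each term and taking the orthogonal sum gives a bounded factorization on $Z'\times Z''$. Lemma 15 completes the proof. ■

## References

D. Azagra and C. Mudarra. Prescribing tangent hyperplanes to $C^{1,1}$ and $C^{1,\omega}$ convex hypersurfaces in Hilbert and superreflexive Banach spaces. arXiv:1904.03641, 2019.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, Berlin, 1976.

R. Coifman, J. L. Rubio de Francia and S. Semmes. Multiplicateurs de Fourier de $L^p(\mathbb R)$ et estimations quadratiques. *C. R. Acad. Sci. Paris Sér. I Math.*, 306: 351–354, 1988.

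M. Cwikel and S. Reisner. Interpolation of uniformly convex Banach spaces. *Proc. Amer. Math. Soc.*, 84: 555–559, 1982.

M. M. Day. Some more uniformly convex spaces. *Bull. Amer. Math. Soc.*, 47: 504–507, 1941.

M. de la Salle. Towards strong Banach property (T) for $SL(3,\mathbb R)$. *Israel J. Math.*, 211: 105–145, 2016.

A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 178: 235–287, 2020.

G. E. Fasshauer, F. J. Hickernell and Q. Ye. Solving support vector machines in reproducing kernel Banach spaces with positive definite functions. *Appl. Comput. Harmon. Anal.*, 38: 115–139, 2015.

T. J. Heeringa. Characterization of the reproducing structure of the Bessel potential spaces beyond $p=2$. arXiv:2603.26979, 2026.

J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 39: 273–295, 1981.

R. Lin, H. Zhang and J. Zhang. On reproducing kernel Banach spaces: generic definitions and unified framework of constructions. *Acta Math. Sin. (Engl. Ser.)*, 38: 1459–1483, 2022.

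M. Megrelishvili. Fragmentability and representations of flows. *Topology Proc.*, 27: 497–544, 2003.

C. S. Ong, X. Mary, S. Canu and A. J. Smola. Learning with non-positive kernels. In *Proceedings of the 21st International Conference on Machine Learning*, 2004.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20: 326–350, 1975.

G. Pisier. Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.*, 35: 264–281, 1979.

G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 115: 375–392, 1982.

G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. Amer. Math. Soc.*, 208(978), 2010.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39: 811–841, 1938.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 9: 96–108, 1942.

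A. J. Smola, Z. L. Óvári and R. C. Williamson. Regularization with dot-product kernels. In *Advances in Neural Information Processing Systems 13*, pages 308–314, 2001.

G. Song, H. Zhang and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Appl. Comput. Harmon. Anal.*, 34: 96–116, 2013.

Y. Xu and Q. Ye. Generalized Mercer kernels and reproducing kernel Banach spaces. *Mem. Amer. Math. Soc.*, 258(1243), 2019.

H. Zhang, Y. Xu and J. Zhang. Reproducing kernel Banach spaces for machine learning. *Journal of Machine Learning Research*, 10: 2741–2775, 2009.
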